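# Buffered Network A/B Testing: The Exact Price of Links Between Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

When users form communities, the standard network A/B test gives each community one treatment and discards the users who have a friend in the other arm. We determine, with the sharp constant, how far this practice is from the best possible experiment. Suppose there are $m$ large communities of equal size, the links between them are spread out, and each community affects $k$ times as many users as it contains. The best design that keeps communities whole has worst-case mean squared error asymptotic to $4\sigma^2k/m$. The minimax risk over all designs and estimators is asymptotic to $4\sigma^2\sqrt k/m$, and to $4\sigma^2/m$ if the treatment effect is constant. A polynomial-time procedure attains both optima by using randomly chosen communities as buffers. We also treat unequal communities, covariates and confidence intervals. For communities of size $n$ joined by random edges, we show that the square-root law ends at $k=\log^2 n$, and we find the sharp risk beyond that point.

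## 1 Introduction

An A/B test on a social network is meant to predict what would happen if a change were released to all $N$ users. Its target is the average treatment effect (ATE)

$$\tau=\frac1N\sum_{i=1}^N\{y_i(1)-y_i(0)\},$$

where $y_i(a)$ is the response of user $i$ when everyone receives treatment $a$. Because users influence one another, an experiment reveals these responses only for some users.

Zhou, Liu, Li and Hu [1] study networks made of clusters with some edges between them. They assign whole clusters by a biased coin that balances cluster covariates, and estimate the ATE from the uncontaminated users. They compare this procedure with independent cluster randomization [2], and their simulations show that it loses precision as more edges join the clusters. This raises two questions. How much of that loss is unavoidable? And is assigning whole clusters the right design once the clusters are linked?

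Let the users be divided into communities $\mathcal C_1,\dots,\mathcal C_m$ of sizes $n_1,\dots,n_m$, and let $c(i)$ be the community of user $i$. A known undirected graph gives each user a set $F_i$ of *outside friends* in other communities. Under an assignment $Z\in\{0,1\}^N$, user $i$ is *uncontaminated in arm $a$* if $Z$ equals $a$ throughout $\mathcal C_{c(i)}\cup F_i$. We assume that

$$Y_i=y_i(a)\quad\text{whenever } i \text{ is uncontaminated in arm } a. \tag{1}$$

Contaminated responses are unrestricted. Without outside friends, this is the partial interference model [3].

Each user has a covariate vector $x_i$, which contains an intercept and may contain community features. The potential outcomes are fixed numbers. Write their population least squares decomposition as

$$y_i(a)=x_i^{\mathsf t}\beta_a+e_i(a),\qquad \sum_i x_ie_i(a)=0,$$

and put $\|e\|_N^2=N^{-1}\sum_ie_i^2$. Let $\mathcal Y$ be the class of outcomes satisfying (1) with $\|e(a)\|_N\le\sigma$ for $a=0,1$. The residuals may include unobserved cluster effects. The minimax risk is

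$$R=\inf_{\text{design},\ \hat\tau}\ \sup_{\mathcal Y}\ \mathbb E(\hat\tau-\tau)^2 .$$

A design may depend in any way on the network and the covariates. An estimator may be biased or nonlinear, and may use the design's random numbers. We also consider two restricted risks.

- $R_{\rm cl}$ allows only designs that give each community a single treatment. These include the cluster-adaptive randomization of [1], matched pairs and cluster rerandomization.
- $R_{\rm const}$ allows only outcomes for which $y_i(1)-y_i(0)$ does not depend on $i$, as in the response model of [1].

Much of the literature optimizes within cluster designs [2, 4, 5, 6] or assumes linear spillovers [7]. For unrestricted spillovers, the conflict graph design of Kandiros, Pipis, Daskalakis and Harshaw [8] has risk $O(\sigma^2\lambda/N)$, where $\lambda$ is the top eigenvalue of the graph of incompatible exposures. In the setting of the abstract, $\lambda$ is at least of order $kN/m$, so this guarantee is no better than order $\sigma^2k/m$. Kandiros, Harshaw and Sävje [9] formulate the minimax problem over all designs and give general upper and lower bounds on its rate. Karwa and Airoldi [10] obtain the rate $1/m$ for unlinked communities, and show that graph cluster randomization is rate optimal on graphs of restricted growth. To our knowledge, the dependence of the minimax risk on the links between communities was not known, even in order of magnitude.

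In this paper we find that dependence exactly. Let $n_j^+$ count the members of $\mathcal C_j$ together with their outside friends. Under the conditions of Section 2,

$$R\sim\frac{4\sigma^2}{N}\max_j\sqrt{n_jn_j^+},\qquad R_{\rm cl}\sim\frac{4\sigma^2}{N}\max_j n_j^+ .$$

Cluster randomization is therefore suboptimal by an unbounded factor, even when the communities are known and almost all of every user's neighborhood lies in that user's own community.

The source of the square root is easy to describe. Suppose a community enters each arm with a small probability $f$, and otherwise adapts to its outside friends. Observing it only rarely costs about $n_j/f$ in variance. Contaminating its outside friends costs about $fn_j^+$. The best $f$ gives the geometric mean.

Section 2 presents the procedure and its properties. Section 3 solves a large-community version of the benchmark network of [1]. Section 4 concludes, and Appendix A contains the proofs.

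## 2 Buffered Network A/B Testing

Let $K_i$ be the set of communities that meet $F_i$, and put

$$K_i^+=K_i\cup\{c(i)\},\qquad \mathcal C_j^+=\{i:j\in K_i^+\},\qquad n_j^+=|\mathcal C_j^+|,\qquad k_j=\frac{n_j^+}{n_j},\qquad d_j=k_j-1 .$$

Let $n=\min_jn_j$ and $\Delta=\max(2,\max_i|F_i|)$. Limits refer to a sequence of networks. The symbol $\Lambda$ stands for a quantity bounded by a fixed power of $\Delta$, and may change from line to line. A sequence is *negligible* if its product with every fixed power of $\Delta$ tends to zero.

The design uses probabilities $f_j\in(0,1/2]$. We measure the overlap between users by

$$\gamma=\frac1n\max_i\ \sum_{i':\ i'=i\text{ or }|K_i^+\cap K_{i'}^+|\ge2}\ \ \prod_{j\in K_i^+\cap K_{i'}^+}\frac1{1-f_j}.$$

We use three conditions.

- **(A1)** For a constant $C_0$, every community has $n_j\le C_0n$ and $d_j\ge1/C_0$.
- **(A2)** The overlap $\gamma$ is negligible.
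- **(A3)** The covariates have first coordinate $1$, are normalized so that $N^{-1}\sum_ix_ix_i^{\mathsf t}=I$, and satisfy $\max_i\|x_i\|^2\le m^{1/4}$.

Condition (A2) says that the outside links of a community are spread over many other communities. For bounded $\Delta$, and given (A1), it is equivalent to $\max_{j\ne l}|\mathcal C_j^+\cap\mathcal C_l^+|=o(n)$. It requires neither a random network nor a spectral gap. Condition (A3) holds automatically when the intercept is the only covariate.

### 2.1 Buffered Randomization

Call two users *rivals* if they have a common outside friend.

> **Procedure 1. Buffered randomization**
>
> 1. Draw independent states $T_j\in\{1,-1,0\}$ with probabilities $f_j,\ f_j,\ 1-2f_j$.
> 2. Give every user an independent uniform priority. A user whose priority exceeds those of all its rivals is *focal*.
> 3. Repeat steps 1 and 2 until the balance condition (4) below holds.
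> 4. Assign all of $\mathcal C_j$ to arm 1 if $T_j=1$, and to arm 0 if $T_j=-1$.
> 5. If $T_j=0$, then $\mathcal C_j$ is a *buffer*. Each of its members has at most one focal outside friend. If that friend was assigned in step 4, the member receives the same arm. Otherwise the member receives arm 0.

A focal user $i$ is thus uncontaminated in arm 1 whenever $T_{c(i)}=1$ and no community in $K_i$ has state $-1$. The same holds for arm 0 with the signs reversed.

The ingredients have precedents. Buffer zones are standard in cluster trials [11], and ego-cluster designs assign friends for the sake of a focal user [12]. Random priorities are used in [4], a third inactive state in [8], and rejection of unbalanced draws in [13].

### 2.2 The Buffer-Adjusted Estimator

Fix a constant $u$ and define

$$\psi_j(1)=u,\qquad \psi_j(-1)=0,\qquad \psi_j(0)=\frac{1-uf_j}{1-2f_j},$$

so that $\mathbb E\psi_j(T_j)=1$. If $f_j=1/2$, the state $0$ does not occur and we require $u=2$. We always choose the parameters so that $1/f_j\le\Lambda$ and $|\psi_j|\le\Lambda$. The basic weight is

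$$h_i(T)=\frac{1\{T_{c(i)}=1\}}{f_{c(i)}}\ \Bigl[\prod_{j\in K_i}\frac{1\{T_j\ne-1\}}{1-f_j}\Bigr]\ \Bigl[1+\sum_{j\in K_i}\bigl\{(1-f_j)\psi_j(T_j)-1\bigr\}\Bigr]. \tag{2}$$

The first two factors form an inverse probability weight. The last factor, which can be negative, sets the first-order influence of each neighboring community. Signed weights also appear in estimators for low-order interference [14], but here they require no model for the spillovers.

We next correct for large-scale structure in the network. Let $M$ be the $N\times2m$ matrix with two unit columns for each community,

$$1_{\mathcal C_j}/\sqrt{n_j}\qquad\text{and}\qquad 1_{\mathcal C_j^+\setminus\mathcal C_j}/\sqrt{n_jd_j}.$$

Let $v(T)\in\mathbb R^{2m}$ have the corresponding coordinates

$$\sqrt{n_j}\,\bigl(1\{T_j=1\}/f_j-1\bigr)\qquad\text{and}\qquad\sqrt{n_jd_j}\,\bigl(\psi_j(T_j)-1\bigr).$$

Let $\Pi$ be the spectral projection of $M^{\mathsf t}M-I$ onto its eigenvalues above $\gamma^{1/4}$. Obtain $Q$ from $M\Pi$ by setting to zero, in each row $i$, the entries whose columns belong to communities in $K_i^+$. Omitting these entries preserves unbiasedness, as in leave-one-out adjustment [15].

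With $\chi_i=1\{i\text{ is focal}\}/\mathbb P(i\text{ is focal})$, where the probability refers to step 2, define

$$w_i(T)=\chi_i\,h_i(T)\,\bigl\{1-(Qv(T))_i\bigr\},\qquad w_{i1}=w_i(T),\qquad w_{i0}=w_i(-T). \tag{3}$$

The weight $w_{ia}$ vanishes unless $i$ is uncontaminated in arm $a$. The balance condition in Procedure 1 is

$$\|G_a-I\|_{\rm op}\le m^{-3/16}\quad(a=0,1),\qquad\text{where } G_a=\frac1N\sum_iw_{ia}x_ix_i^{\mathsf t}. \tag{4}$$

Finally, let $\hat\beta_a=G_a^{-1}N^{-1}\sum_iw_{ia}x_iY_i$. The estimator $\hat\tau$ is the first coordinate of $\hat\beta_1-\hat\beta_0$.

### 2.3 Theoretical Properties

We first bound the risk of the procedure. Put

$$V_j=\frac2{f_j}+2f_jd_ju^2,\qquad V_j'=\frac{2(1-2f_j)}{f_j}+\frac{2f_jd_j(2-u)^2}{1-2f_j},$$

with $V_j'=0$ when $f_j=1/2$.

**Theorem 2.1 (Risk of the buffered procedure).** *Under (A1)–(A3), the first draw satisfies (4) with probability tending to one, and*

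$$\sup_{\mathcal Y}\mathbb E(\hat\tau-\tau)^2\le(1+o(1))\,\frac{\sigma^2}{N}\max_j\ n_j\max(V_j,V_j').$$

*Over outcomes with a constant effect, the bound holds with $V_j'$ omitted.*

The choice

$$f_j=\frac1{1+\sqrt{k_j}},\qquad u=1 \tag{5}$$

gives $V_j=V_j'=4\sqrt{k_j}$. Our main theorem shows that no experiment can improve on this value. In the next two statements, $J$ is any set of communities for which $1/|J|$ is negligible.

**Theorem 2.2 (The geometric-mean law).** *Suppose (A1)–(A3) hold with the choice (5). Then*

$$(4-o(1))\,\frac{\sigma^2}{N}\cdot\frac1{|J|}\sum_{j\in J}\sqrt{n_jn_j^+}\ \le\ R\ \le\ (4+o(1))\,\frac{\sigma^2}{N}\max_j\sqrt{n_jn_j^+}.$$

*The buffered procedure satisfies the upper bound.*

**Theorem 2.3 (The limit of cluster randomization).** *Under (A1),*

$$R_{\rm cl}\ \ge\ (4-o(1))\,\frac{\sigma^2}{N}\cdot\frac1{|J|}\sum_{j\in J}n_j^+ .$$

*If (A2) and (A3) also hold with all $f_j=1/2$, then $R_{\rm cl}\le(4+o(1))\,\sigma^2\max_jn_j^+/N$.*

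In each theorem, the bounds agree whenever the maximum is asymptotically attained on such a set $J$. For bounded $\Delta$, this only asks that a growing number of communities be near the maximum. The regular case is the simplest.

**Corollary 2.4.** *Suppose all $n_j=n$, $k_j\sim k$ uniformly in $j$, and (A1)–(A3) hold with all $f_j=1/2$. Then*

$$R_{\rm const}\sim\frac{4\sigma^2}m,\qquad R\sim\frac{4\sigma^2\sqrt k}m,\qquad R_{\rm cl}\sim\frac{4\sigma^2k}m .$$

Here $k$ may be fixed or may grow. If each user has outside friends in three communities, then $k=4$. The optimal design makes a third of the communities buffers, and it halves the worst-case risk of the best cluster design. With a constant effect, the links between communities cost nothing asymptotically.

Covariates enter these formulas only through the residual variance $\sigma^2$. No rule for balancing whole communities can recover the factor $\sqrt k$.

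The lower bounds are proved on the smaller class $\{\|y(0)\|_N,\|y(1)\|_N\le\sigma\}$, a second-moment class of the kind used in [8, 9]. On that class, step 3 may be omitted. The exactly unbiased estimator $N^{-1}\sum_i(w_{i1}-w_{i0})Y_i$ then also satisfies the upper bound of Theorem 2.2.

For inference, let $\hat S^2$ be the positive part of $N^{-1}\sum_a\sum_iw_{ia}(Y_i-x_i^{\mathsf t}\hat\beta_a)^2$, and let $\rho=\max_j\sqrt{n_jn_j^+}$.

**Theorem 2.5 (Confidence intervals).** *Under the conditions of Theorem 2.2, suppose the residuals are uniformly bounded and $S^2=\|e(0)\|_N^2+\|e(1)\|_N^2$ is bounded away from zero. Then*

$$\hat\tau\ \pm\ z_{1-\alpha/2}\sqrt{2\rho\hat S^2/N}$$

*has asymptotic coverage at least $1-\alpha$.*

## 3 The Hypothetical Network

The benchmark in [1] starts from separate clusters and adds $rN$ random edges. We study the following large-community version. There are $m$ communities of size $n$, and users in different communities are linked independently with probability $2r/N$. Put

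$$k=1+2r,\qquad L=\log n .$$

As $r$ grows, a second constraint appears. A community is useful only if at least one of its members has no friend in a community of the opposite arm. For large $k/L$, this prevents both arms from containing much more than a fraction $L/k$ of the communities. The constraint meets the choice (5) at $k=L^2$.

**Theorem 3.1 (Sharp risk on the hypothetical network).** *Assume (A3). Suppose that $n\to\infty$, that $n^c\le m\le n^{1/c}$ for a constant $c\in(0,1)$, and that $r$ is bounded away from zero with $r=n^{o(1)}$. Then, in probability over the network,*

$$R\sim\frac{\sigma^2}m\times\begin{cases}4\sqrt k,& k\le L^2,\\[3pt] 2\,(L+k/L),& k\ge L^2,\end{cases}\qquad\qquad R_{\rm const}\sim\frac{\sigma^2}m\times\begin{cases}4,& k/L\to0,\\[3pt] 2k/L,& k/L\to\infty.\end{cases}$$

*Buffered procedures attain these risks. Throughout this range, $R_{\rm cl}\ge(4-o(1))\,\sigma^2k/m$.*

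Thus every design that keeps the communities whole loses a factor of at least $(1-o(1))\min(\sqrt k,\log n)$, whatever estimator follows it.

## 4 Conclusion

Links between communities multiply the risk of cluster randomization by $k$. Only a factor $\sqrt k$ is unavoidable, and that factor comes entirely from variation in treatment effects. On randomly linked communities, the square-root law holds up to $k=\log^2n$.

The results have limits. They are asymptotic, and the error terms contain powers of $\Delta$, so they give no numerical guarantee for communities as small as those simulated in [1]. The upper bounds hold for any pattern of interference inside communities. The lower bounds use the full model (1), so known sparse interference inside communities, or parametric spillovers, may allow a smaller risk. Theorem 2.3 concerns the given communities and does not cover finer partitions. Theorem 3.1 does not treat $R_{\rm const}$ when $k$ is of order $L$, or outside degrees that are polynomial in $n$.

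## Appendix A Proof of the Main Results

### A.1 Proof of Theorem 2.1

We begin with three consequences of the definitions. First, $n_j^+\le(1+\Delta)n_j\le\Lambda n$. Second, choosing $i\in\mathcal C_j^+\cap\mathcal C_l^+$ in the definition of $\gamma$ gives

$$|\mathcal C_j^+\cap\mathcal C_l^+|\le\gamma n\qquad(j\ne l). \tag{6}$$

Third, summing (6) over $l$ gives $n_jd_j\le m\gamma n$, so $1/m$ is negligible.

Until the end of this proof, expectations refer to a single draw of steps 1 and 2. The coordinates of $v=v(T)$ are centered, bounded by $\Lambda\sqrt n$, and independent across communities. Hence $\operatorname{cov}(v)\preceq\Lambda nI$.

**Lemma A.1.** *We have $\|M\|_{\rm op}\le\Lambda$, $\|(I-\Pi)M^{\mathsf t}\|_{\rm op}^2\le1+\gamma^{1/4}$, and $\Pi_{\nu\nu}\le\Lambda\gamma^{1/2}$ for all $\nu$. Each row of $Q$ has squared norm at most $\Lambda\gamma^{1/2}/n$, and $\|M\Pi-Q\|_{\rm op}\le\Lambda\gamma^{1/4}$.*

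*Proof.* The entries of $M$ are at most $\Lambda/\sqrt n$. It has at most $\Lambda$ nonzero entries in each row and $\Lambda n$ in each column. Hence $\|M\|_{\rm op}\le\Lambda$, and $E=M^{\mathsf t}M-I$ has row sums at most $\Lambda$.

The two columns of a community are orthonormal. By (6), every entry of $E$ therefore lies in $[0,\Lambda\gamma]$, and $(E^2)_{\nu\nu}\le\Lambda\gamma$. Since $\gamma^{1/2}\Pi\preceq E^2$, we get $\Pi_{\nu\nu}\le\Lambda\gamma^{1/2}$. The definition of $\Pi$ gives $(I-\Pi)(I+E)(I-\Pi)\preceq(1+\gamma^{1/4})I$.

Row $i$ of $M\Pi$ has norm at most $\sum_\nu M_{i\nu}\Pi_{\nu\nu}^{1/2}\le\Lambda\gamma^{1/4}/\sqrt n$, and the same bound holds for $Q$. Finally, $M\Pi-Q$ has entries at most $\Lambda\gamma^{1/4}/\sqrt n$ in absolute value, with at most $\Lambda$ nonzero entries per row and $\Lambda n$ per column. Its squared operator norm is at most the product of its largest absolute row and column sums, which is at most $\Lambda\gamma^{1/2}$. ∎

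The next lemma reduces the weighted mean to a sum of independent terms.

**Lemma A.2.** *We have $\mathbb Ew_i(T)=1$. For every $y\in\mathbb R^N$,*

$$\frac1N\sum_i(w_i(T)-1)y_i=\frac1N\,v(T)^{\mathsf t}(I-\Pi)M^{\mathsf t}y+\mathcal R(y),\qquad \mathbb E\mathcal R(y)^2\le\frac{\Lambda\gamma^{1/2}}m\|y\|_N^2. \tag{7}$$

*In particular, the left side has second moment at most $\Lambda\|y\|_N^2/m$.*

*Proof.* Given $T_j\ne-1$, the variable $(1-f_j)\psi_j(T_j)-1$ has mean zero. So (2) gives

$$\mathbb Eh_i=1,\qquad \mathbb E[h_i\mid T_{c(i)}]=\frac{1\{T_{c(i)}=1\}}{f_{c(i)}},\qquad \mathbb E[h_i\mid T_j]=\psi_j(T_j)\quad(j\in K_i).$$

More generally, for $B\subseteq K_i^+$, the conditional mean $\mathbb E[h_i\mid T_B]$ is obtained from (2) by deleting the factors and summands with index outside $B$. Therefore

$$\mathbb E\bigl(\mathbb E[h_i\mid T_B]\bigr)^2\le\Lambda\prod_{j\in B}(1-f_j)^{-1}. \tag{8}$$

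The three factors in (3) depend on disjoint sets of independent variables, and each has mean one. Thus $\mathbb Ew_i=1$.

*Step 1: the uncorrected weights.* Put $W_i=\chi_ih_i$. The Hoeffding decomposition of $h_i$ in the independent states gives

$$W_i-1=(Mv)_i+r_i+(\chi_i-1)h_i,$$

where $r_i$ is the sum of the components of order at least two.

Let $B=K_i^+\cap K_{i'}^+$. By orthogonality, $\mathbb Er_ir_{i'}$ involves only components indexed by subsets of $B$. It vanishes if $|B|\le1$. Otherwise, by Cauchy–Schwarz, its absolute value is at most the right side of (8). The covariance matrix of $(r_i)$ thus has absolute row sums at most $\Lambda\gamma n$.

A user and its rivals number at most $\Delta^2$. So $\chi_i\le\Delta^2$, and $\chi_i$ is independent of $\chi_{i'}$ for all but at most $\Delta^4$ users $i'$. The priorities are independent of $T$, and (8) gives $\mathbb Eh_i^2\le\Lambda\gamma n$. Hence the covariance matrix of $((\chi_i-1)h_i)$ also has absolute row sums at most $\Lambda\gamma n$. Since $n/N\le1/m$, we obtain

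$$\mathbb E\Bigl(\frac1N\sum_i(W_i-1)y_i-\frac1Nv^{\mathsf t}M^{\mathsf t}y\Bigr)^2\le\frac{\Lambda\gamma}m\|y\|_N^2,\qquad \mathbb E\Bigl(\frac1N\sum_i(W_i-1)y_i\Bigr)^2\le\frac\Lambda m\|y\|_N^2. \tag{9}$$

*Step 2: the correction.* By (3),

$$\frac1N\sum_i(W_i-w_i)y_i=\frac1Nv^{\mathsf t}Q^{\mathsf t}y+\sum_{\nu=1}^{2m}v_\nu H_\nu,\qquad H_\nu=\frac1N\sum_i(W_i-1)Q_{i\nu}y_i .$$

By Lemma A.1, replacing $Q$ by $M\Pi$ in the first term causes an error with second moment at most $\Lambda\gamma^{1/2}\|y\|_N^2/m$.

Let $j(\nu)$ be the community of column $\nu$. By the construction of $Q$, the variable $H_\nu$ does not involve $T_{j(\nu)}$. Given the priorities, its Hoeffding components have order at most $\Delta+1$. Multiplying the component with index set $B$ by $v_\nu$ gives a component with index set $B\cup\{j(\nu)\}$. Each index set arises in this way from at most $2(\Delta+2)$ columns. Orthogonality, Cauchy–Schwarz, (9) and Lemma A.1 now give

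$$\mathbb E\Bigl(\sum_\nu v_\nu H_\nu\Bigr)^2\le2(\Delta+2)\sum_\nu\mathbb Ev_\nu^2\ \mathbb EH_\nu^2\le\frac{\Lambda n}{mN}\sum_iy_i^2\sum_\nu Q_{i\nu}^2\le\frac{\Lambda\gamma^{1/2}}m\|y\|_N^2 .$$

Together with (9), this proves (7). ∎

*Proof of Theorem 2.1.* Since $-T$ has the same law as $T$, Lemma A.2 applies to both arms. Applying it to each entry of $G_a-I$ and using (A3) gives $\mathbb E\|G_a-I\|_F^2\le\Lambda m^{-1/2}$. So (4) fails with probability at most $\Lambda m^{-1/8}=o(1)$.

Put $g_a=N^{-1}\sum_i(w_{ia}-1)x_ie_i(a)$. Then $\hat\beta_a-\beta_a=G_a^{-1}g_a$ and $\mathbb E\|g_a\|^2\le\Lambda m^{-3/4}\sigma^2$. On the event (4), $\|G_a^{-1}-I\|_{\rm op}\le2m^{-3/16}$ for large $m$. Also, $\tau$ is the first coordinate of $\beta_1-\beta_0$. Hence, on that event,

$$\hat\tau-\tau=D+\mathcal R',\qquad D=\frac1N\Bigl\{v(T)^{\mathsf t}(I-\Pi)M^{\mathsf t}e(1)-v(-T)^{\mathsf t}(I-\Pi)M^{\mathsf t}e(0)\Bigr\}, \tag{10}$$

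where the second moment of $\mathcal R'$ on the event is at most $\Lambda(\gamma^{1/2}+m^{-1/8})\sigma^2/m=o(\sigma^2/m)$.

Let $(p_j,q_j)$ be the two coordinates of $(I-\Pi)M^{\mathsf t}\{e(1)+e(0)\}/2$ that belong to community $j$. Define $(p_j',q_j')$ in the same way from $\{e(1)-e(0)\}/2$. Computing $v(T)\mp v(-T)$ gives

$$D=\frac1N\sum_j\sqrt{n_j}\Bigl[T_j\Bigl(\frac{p_j}{f_j}+u\sqrt{d_j}\,q_j\Bigr)+(T_j^2-2f_j)\Bigl(\frac{p_j'}{f_j}+\frac{(u-2)\sqrt{d_j}}{1-2f_j}\,q_j'\Bigr)\Bigr], \tag{11}$$

where the second term is absent if $f_j=1/2$. The variables $T_j$ and $T_j^2-2f_j$ are centered and uncorrelated, with variances $2f_j$ and $2f_j(1-2f_j)$. By Cauchy–Schwarz and Lemma A.1,

$$\begin{aligned}\mathbb ED^2&\le\frac1{N^2}\sum_jn_j\bigl\{V_j(p_j^2+q_j^2)+V_j'(p_j'^2+q_j'^2)\bigr\}\\ &\le\frac{1+\gamma^{1/4}}N\,\max_j\bigl\{n_j\max(V_j,V_j')\bigr\}\,\frac{\|e(1)\|_N^2+\|e(0)\|_N^2}2 .\end{aligned} \tag{12}$$

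If the effect is constant, then $e(1)=e(0)$, and the primed terms vanish. Since $n_jV_j/N\ge4/(C_0m)$, the remainder $\mathcal R'$ is of smaller order than the stated bound. Conditioning on (4) increases second moments by a factor of at most $1+o(1)$. ∎

Using $y(a)$ in place of $e(a)$ in (7), (11) and (12) proves the claim about the unbiased estimator in Section 2.3.

### A.2 Proof of Theorem 2.2

The upper bound is Theorem 2.1 with the choice (5).

For all lower bounds, rescale so that $\sigma=1$ and set contaminated responses to zero. We use priors in which $(y(1),y(0))$ is a linear function of independent centered normal parameters. A *shift* adds a constant to each parameter. Its *cost* is the sum of the squares of these constants, each divided by the variance of its parameter. A shift is *invisible* under an assignment if it changes no uncontaminated response.

**Lemma A.3.** *Suppose the prior lies in the outcome class with probability tending to one. Suppose that every permitted assignment has an invisible shift with $(\text{change in }\tau)^2/\text{cost}\ge b$. Then the minimax risk is at least $(1-o(1))b$.*

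*Proof.* Standardize the parameters. Condition on the random numbers of the procedure, and on the component of the parameter vector orthogonal to the shift for the realized assignment. The data are then fixed, while $\tau$ is normal with variance at least $b$.

Among intervals of a given length, the one centered at the mean has the largest normal probability. Hence, for $\zeta\sim N(0,1)$ and fixed $K$,

$$\mathbb E\min\{(\hat\tau-\tau)^2,Kb\}\ge b\,\mathbb E\min(\zeta^2,K).$$

Outcomes outside the class contribute at most $Kb\cdot o(1)$ to the left side. Now let $K\to\infty$. ∎

*The prior.* Fix $s\in(0,1)$ and numbers $1\le t_j\le\Lambda$. Let $\theta$ and $\xi_j,\eta_j$ for $j\in J$ have variances

$$\operatorname{var}\theta=\frac N{n|J|^{3/2}},\qquad \operatorname{var}\xi_j=\operatorname{var}\eta_j=\frac{s^2N}{|J|\,(n_jt_j^2+n_j^+)}.$$

Set

$$\begin{aligned}y(1)&=\sum_{j\in J}\bigl\{t_j(\xi_j+\theta)\,1_{\mathcal C_j}+(\eta_j+\theta/t_j)\,1_{\mathcal C_j^+}\bigr\},\\ y(0)&=\sum_{j\in J}\bigl\{t_j(\eta_j-\theta)\,1_{\mathcal C_j}+(\xi_j-\theta/t_j)\,1_{\mathcal C_j^+}\bigr\}.\end{aligned} \tag{13}$$

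In either arm, the part involving $\theta$ has expected squared norm $\|\cdot\|_N^2$ at most $\Lambda|J|^{-1/2}$. The remaining part has expected squared norm exactly $s^2$. Its covariance matrix $\Sigma$ has at most $\Lambda n^2|J|$ nonzero entries, each at most $\Lambda N/(n|J|)$. So its squared norm has variance $2\|\Sigma\|_F^2/N^2\le\Lambda/|J|$. Therefore $\|y(a)\|_N\to s<1$ in probability.

*The shift.* Fix an assignment. Call a community *treated* if it contains a user uncontaminated in arm 1, *control* if it contains a user uncontaminated in arm 0, and *idle* otherwise. A treated or control community lies entirely in its arm. Hence a user $i$ who is uncontaminated in arm 1 belongs to a treated community, and $K_i^+$ contains no control community. The symmetric statement holds for arm 0.

Add $1$ to $\theta$, and shift the other parameters as follows.

| Community $j$ | Shift of $\xi_j$ | Shift of $\eta_j$ | Contribution to the change in $N\tau$ |
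|---|---|---|---|
| treated | $-1$ | $-1/t_j$ | $(t_j+1)(n_j+n_j^+/t_j)$ |
| control | $1/t_j$ | $1$ | $(t_j+1)(n_j+n_j^+/t_j)$ |
| idle | $1/t_j$ | $-1/t_j$ | $2(t_j+1)n_j$ |

This leaves $\xi_j+\theta$ unchanged on treated communities, and $\eta_j+\theta/t_j$ unchanged on all communities that are not control. By (13), no uncontaminated response in arm 1 changes. The same reasoning applies to arm 0, so the shift is invisible.

Put $\ell_j=2$ for idle communities and $\ell_j=t_j^2+1$ for the others. The cost is

$$(1+o(1))\,\frac{|J|}{s^2N}\sum_{j\in J}\Bigl(n_j+\frac{n_j^+}{t_j^2}\Bigr)\ell_j, \tag{14}$$

because the cost $n|J|^{3/2}/N$ of shifting $\theta$ is an $O(|J|^{-1/2})$ fraction of the rest.

*The bound.* Take $t_j=\sqrt{k_j}$, and write

$$X=\sum_{j\in J}n_j\ell_j,\qquad A=\sum_{j\in J}n_jt_j=\sum_{j\in J}\sqrt{n_jn_j^+}.$$

Every entry in the last column of the table now equals $n_j(\ell_j+2t_j)$. So $\tau$ changes by $(X+2A)/N$, at cost $(1+o(1))\,2|J|X/(s^2N)$. Since $(X+2A)^2\ge8XA$,

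$$\frac{(\text{change in }\tau)^2}{\text{cost}}\ge(1-o(1))\,\frac{4s^2A}{N|J|}$$

uniformly over assignments. Apply Lemma A.3 and let $s\uparrow1$. ∎

### A.3 Proof of Theorem 2.3

With $f_j=1/2$ and $u=2$, Procedure 1 keeps all communities whole, and $V_j=4k_j$, $V_j'=0$. Theorem 2.1 gives the upper bound.

For the lower bound, keep $\theta$ as in A.2, let $\operatorname{var}\xi_j=s^2N/(|J|n_j^+)$, and set

$$y(1)=\sum_{j\in J}(\xi_j+\theta)1_{\mathcal C_j^+},\qquad y(0)=\sum_{j\in J}(\xi_j-\theta)1_{\mathcal C_j^+}.$$

The estimates after (13) apply unchanged, so $\|y(a)\|_N\to s$ in probability.

Add $1$ to $\theta$. Add $-1$ to $\xi_j$ if $\mathcal C_j$ is in arm 1, and $+1$ if it is in arm 0. If $i$ is uncontaminated, every community in $K_i^+$ is in the arm of $i$, so the shift is invisible. With $A=\sum_{j\in J}n_j^+$, it changes $\tau$ by $2A/N$ at cost $(1+o(1))|J|A/(s^2N)$. Apply Lemma A.3 and let $s\uparrow1$. ∎

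### A.4 Proof of Corollary 2.4

The overlap $\gamma$ increases with each $f_j$, so (A2) holds for every choice of the $f_j$. Since $1/m$ is negligible, we may take $J=\{1,\dots,m\}$ in Theorems 2.2 and 2.3. This gives $R$ and $R_{\rm cl}$.

For constant effects, take $u=0$ and all $f_j$ equal to a fixed $f<1/2$. Theorem 2.1 gives the bound $(2+o(1))\sigma^2/(fm)$. Now let $f\uparrow1/2$.

For the lower bound, let $y_i(a)=\mu_a+\xi_{c(i)}$, with $\operatorname{var}\mu_a=m^{-1/2}$ and $\operatorname{var}\xi_j=s^2$. The effect is constant, and $\|y(a)\|_N\to s$ in probability. Let $\pi_1$ and $\pi_0$ be the fractions of treated and control communities, and put $b=\pi_0/(\pi_0+\pi_1)$, reading $0/0$ as $0$.

Add $b$ to $\mu_1$ and $b-1$ to $\mu_0$. Subtract these amounts from $\xi_j$ on treated and control communities respectively. This shift is invisible and changes $\tau$ by $1$. Its cost is at most

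$$\frac m{s^2}\cdot\frac{\pi_0\pi_1}{\pi_0+\pi_1}+\sqrt m. \tag{15}$$

Since $\pi_0\pi_1/(\pi_0+\pi_1)\le1/4$, Lemma A.3 completes the proof. ∎

### A.5 Proof of Theorem 2.5

The event (4) has probability tending to one, so conditioning on it does not affect limits in distribution. Before taking the positive part, arm $a$ contributes

$$\frac1N\sum_iw_{ia}e_i(a)^2-g_a^{\mathsf t}G_a^{-1}g_a$$

to $\hat S^2$. Lemma A.2 and the bound on $\mathbb E\|g_a\|^2$ show that $\hat S^2/S^2\to1$ in probability.

Because the residuals are bounded, each coordinate of $M^{\mathsf t}e(a)$ is at most $\Lambda\sqrt n$ in absolute value. By Lemma A.1, each coordinate of $\Pi M^{\mathsf t}e(a)$ is at most $\Lambda\gamma^{1/4}\sqrt N$. The independent summands in (11) are therefore bounded by $\Lambda/m+\Lambda\gamma^{1/4}/\sqrt m=o(m^{-1/2})$.

By (12), $\mathbb ED^2\le(1+o(1))\,2\rho S^2/N$, and $\rho/N\ge1/(C_0m)$. By Lindeberg's theorem and (10), every subsequence has a further subsequence along which $(\hat\tau-\tau)/\sqrt{2\rho\hat S^2/N}$ converges to a centered normal law with variance at most one, possibly zero. This proves the coverage claim. ∎

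### A.6 Proof of Theorem 3.1

Write $d=2r=k-1$ and fix $\varepsilon\in(0,1)$. All statements about the network below hold with probability tending to one. Note that $\log N=O(L)$.

*Step 1: regularity.* A user has a friend in a given other community with probability $q=1-(1-d/N)^n$, where $q\le d/m$ and $q\sim d/m$. Thus $n_j^+-n$ is $\operatorname{Bin}(N-n,q)$. Chernoff's inequality and a union bound give $d_j\sim d$ uniformly in $j$, and (A1) follows.

Two given users both have friends in at least $b$ common communities, other than their own, with probability at most $(mq^2)^b\le(d^2/m)^b$. A union bound over pairs of users gives $\max_{i\ne i'}|K_i^+\cap K_{i'}^+|=O(1)$.

The count $|\mathcal C_j^+\cap\mathcal C_l^+|$ is a sum of three binomial variables, with means at most $nq$, $nq$ and $Nq^2$. Each mean is at most $n^{1-c+o(1)}$. Chernoff's inequality shows that all these counts are at most $n^{1-c/2}$.

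For any deterministic $\lambda>0$, the exponential Markov inequality and a union bound give

$$\max_i|F_i|\le\frac{2\log N+d(e^\lambda-1)}\lambda. \tag{16}$$

Taking $\lambda=1$ gives $\Delta=n^{o(1)}$, so $1/m$ is negligible. Theorem 2.3 now proves the bound on $R_{\rm cl}$.

If all $f_j=f$, the estimates above give

$$\gamma\le n^{-1}(1-f)^{-\Delta-1}+n^{-c/2+o(1)}.$$

Condition (A2) follows in two cases.

- **(a)** If $d=o(L)$, let $\lambda\to\infty$ slowly in (16). Then $\Delta=o(L)$, and (A2) holds for every $f\le1/2$.
- **(b)** If $f\to0$ and $fd\le(1-\varepsilon)L$, take $\lambda=\sqrt f$. Then $f\Delta\le(1-\varepsilon+o(1))L$, and (A2) holds.

*Step 2: upper bounds.* For $R$, take $u=1$ and

$$f=\min\Bigl\{\frac1{1+\sqrt k},\ \frac{(1-\varepsilon)L}k\Bigr\}.$$

Passing to subsequences, either $k$ is bounded or $k\to\infty$, so (a) or (b) applies. When $d_j=d$, we have $V_j-V_j'=4-4f^2d/(1-2f)$. This is nonnegative because $f^2k\le(1-f)^2$. Theorem 2.1 therefore gives

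$$R\le(1+o(1))\,\frac{2\sigma^2}m\Bigl(\frac1f+fd\Bigr).$$

In both ranges of $k$, this is at most $(1+o(1))/(1-\varepsilon)$ times the claimed value.

If $k/L\to0$, the value of $R_{\rm const}$ follows from (a) and Corollary 2.4. If $k/L\to\infty$, take $u=0$ and $f=(1-\varepsilon)L/k$. Then (b) and Theorem 2.1 give $R_{\rm const}\le(2+o(1))\sigma^2/(fm)$. Let $\varepsilon\downarrow0$.

*Step 3: the sizes of the two arms.* For $k\le L^2$, the lower bound on $R$ is the one proved in A.2, which did not use (A2). In the remaining cases, $t=k/L\to\infty$. We claim that every assignment satisfies

$$\min(\pi_0,\pi_1)\le\frac1{20t}\qquad\text{or}\qquad\max(\pi_0,\pi_1)\le\frac{1+\varepsilon}t. \tag{17}$$

Otherwise there are disjoint sets of communities $\mathcal A$ and $\mathcal B$, of sizes $\lfloor m/(20t)\rfloor$ and $\lceil(1+\varepsilon)m/t\rceil$, such that each community in $\mathcal A$ has a member with no friend in $\mathcal B$. For fixed $\mathcal A$ and $\mathcal B$, this has probability at most

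$$\bigl(ne^{-(1+\varepsilon)d/t}\bigr)^{|\mathcal A|}=\exp\{-(\varepsilon-o(1))L|\mathcal A|\}.$$

There are $\exp\{O((m/t)\log t)\}$ such pairs, and $\log t=o(L)$. A union bound proves (17).

In either case of (17), $\pi_0\pi_1/(\pi_0+\pi_1)\le(1+\varepsilon)/(2t)$. Since $\sqrt m=o(m/t)$, the cost (15) and Lemma A.3 give the lower bound on $R_{\rm const}$.

*Step 4: the lower bound on $R$ for $k\ge L^2$.* Put $\omega=k/t^2=L^2/k\le1$. With $\sigma=1$, the claimed risk is $2t(1+\omega)/m$. Use the prior (13) with $J=\{1,\dots,m\}$ and all $t_j=t$. Add to each $y(a)$ an independent normal intercept $\mu_a$ of variance $m^{-1/2}$.

Suppose first that $\min(\pi_0,\pi_1)>1/(20t)$. By (17), $\pi_0+\pi_1=2x/t$ for some $x\in[1/20,1+\varepsilon]$. By the table in A.2 and (14), the shift given there changes $\tau$ by $(1+o(1))\,2t(1+x\omega)$, at cost $(1+o(1))\,2mtx(1+\omega)/s^2$. The ratio in Lemma A.3 is

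$$(1+o(1))\,\frac{2ts^2}m\cdot\frac{(1+x\omega)^2}{x(1+\omega)}\ \ge\ (1-o(1))\,\frac{2ts^2(1+\omega)}{(1+\varepsilon)m}.$$

For $x\le1$, the inequality holds because $(1+x\omega)^2/x$ is decreasing on $(0,1]$. For $1\le x\le1+\varepsilon$, it is immediate.

Suppose instead that $\pi_1\le1/(20t)$; the case of $\pi_0$ is symmetric. Add $t$ to $\mu_1$, and subtract $1$ from $\xi_j$ on treated communities. This shift is invisible. It changes $\tau$ by at least $t(1-\pi_1)$, at cost at most

$$(1+o(1))\,\frac{\pi_1m(t^2+k)}{s^2}+t^2\sqrt m\ \le\ (1+o(1))\,\frac{mt}{10s^2}.$$

The ratio is at least $(10-o(1))s^2t/m$, which exceeds the bound of the first case. Apply Lemma A.3, and let $s\uparrow1$ and $\varepsilon\downarrow0$. ∎
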